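\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\Id}{\mathrm I}
\newcommand{\ep}{\mathrm e}
\newcommand{\diff}{\mathrm d}
\newcommand{\dt}{\,\diff t}
\newcommand{\dr}{\,\diff r}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\allowdisplaybreaks

\title{Broker-Trader Partial Information Equilibria:\\ the Exact Trade-off Between Horizon and Signal-to-Noise Ratio}
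\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Jaimungal proved that the game between an informed trader and a broker who sees only prices has a unique Nash equilibrium on short horizons, and left longer horizons open. We determine how far their result extends when the broker's information is that of a drift observed in Brownian noise (as with constant invertible volatility), with signal-to-noise ratio at most $\Lambda$. For any number of assets, all such models have a unique equilibrium if and only if the common-information Riccati equation is solvable and two linear ODEs share an increasing quadratic form with prescribed boundary signs. For one asset the criterion is $T<T^*(\Lambda)$, where $T^*(\Lambda)$ is the lifetime of a scalar Riccati-type equation. For each $T\ge T^*(\Lambda)$ we construct a Gaussian signal in the class that admits no equilibrium. Under explicit conditions on costs and penalties, all sufficiently weak signals give a unique equilibrium on every horizon. In contrast, for one explicit choice of parameters, a stationary Ornstein--Uhlenbeck signal of any small strength $\Lambda$ leaves no equilibrium at a horizon asymptotic to $3\pi/\Lambda$, although revealing the signal to the broker gives a unique equilibrium on every horizon. For these parameters the constant $3\pi$ is optimal.
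\end{abstract}

\section{Introduction}

In this article, we determine the limits of the existence and uniqueness theorem of Wu and Jaimungal \cite{WJ}. In their game an informed trader, who knows the drift of $K$ assets, trades with a broker. The broker hedges in a lit market, where hedging has transient price impact, and may base this hedging on prices alone. Theorem 4.1 of \cite{WJ} gives a unique Nash equilibrium under a contraction condition that always forces $T<\sqrt{2/3}$. The authors propose extending it to all horizons, and suggest that restrictions on the parameters, the signal or the price noise may be needed.

Partial information creates an obstruction of its own. The broker does not condition on the client's orders, so the broker's inventory must be estimated from prices. Suppose that a certain price move is read as evidence that the client has bought. The broker then buys in the lit market and pushes the price up. A client who can forecast the original move gains by buying ahead of it, and this confirms the broker's reading. The strength of this loop depends on the horizon $T$ and on how fast the broker learns. We bound the latter by a signal-to-noise ratio $\Lambda$. For constant invertible volatility $\sigma$, the bound says that the broker's conditional covariance of the drift is at most $\Lambda^2\sigma\sigma^\top$.

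Our main result, Theorem \ref{thm:main}, fixes arbitrary parameters allowed in \cite{WJ}. It characterizes the pairs $(T,\Lambda)$ for which every price model with ratio at most $\Lambda$ has exactly one equilibrium. When the criterion fails, some Gaussian model has either no equilibrium or infinitely many. For one asset the answer is explicit (Theorem \ref{thm:scalar}). The critical horizon $T^*(\Lambda)$ is the lifetime of
\[
u'=u^2-\frac{r^I}{b}+\Lambda^2(\gamma-u)^+,\qquad u(0)=-\frac{\psi}{b},
\]
where $b,r^I,\psi$ are the trader's cost and penalty coefficients and $\gamma$ is a feedback coefficient of the deterministic game. On every horizon $T\ge T^*(\Lambda)$, existence itself fails for some Gaussian signal. Theorem \ref{thm:global} gives explicit conditions on the parameters, for any $K$, under which weak signals yield a unique equilibrium on all horizons. Theorem \ref{thm:example} shows that the restriction on the signal cannot be dropped, and contains the Ornstein--Uhlenbeck example.

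Apart from \cite{WJ}, the closest work is \cite{CJS}, which treats one asset under common information, reduces the game to a non-symmetric matrix Riccati equation, and solves that equation under parameter restrictions. A mean field version is studied in \cite{BS}. A Stackelberg version is studied in \cite{ADS}, with an Ornstein--Uhlenbeck signal that may be correlated with the price noise, as ours is. It is known that open-loop equilibria of linear-quadratic games can fail to exist under common information \cite{SY}, and the link between linear forward-backward equations and Riccati equations is classical \cite{Yong}. Proposition \ref{prp:T0} is an instance of that mechanism. Our other counterexamples occur where the Riccati equation is solvable.

For static games, uniqueness under all information structures is studied in \cite{Ui,MU}. The idea of describing equilibria by their second moments, and of realizing given moments with Gaussian signals, comes from \cite{BM,MU}. We use a dynamic version with a bound on the speed of learning. Monotone quadratic forms are used to exclude Riccati blow-up in \cite{FJS}, and common quadratic Lyapunov functions are standard in robust control \cite{Boyd}. In our partial information counterexamples the price is a Brownian motion in its own filtration. Hidden drifts of this kind are well known from insider trading \cite{Kyle,FWY} and from return predictability \cite{Campbell}; see also \cite{RSW}.

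Section \ref{sec:setup} recalls the game and defines the signal-to-noise ratio. Section \ref{sec:filter} collects the filtering tools. Section \ref{sec:nash} proves the general characterization, and Section \ref{sec:scalar} computes the critical horizon for one asset. Section \ref{sec:long} treats long horizons.

\section{The Broker-Trader Setting}\label{sec:setup}

This section recalls the model of \cite{WJ}. We write $\Sym^n$ for the symmetric $n\times n$ matrices, $\preceq$ for their usual order, $|q|_A^2=q^\top Aq$, and $(x;v)$ for vertical stacking.

\medskip\noindent\textbf{Price model:} On a filtered probability space $(\Omega,\F,\FF,\mathbb P)$ satisfying the usual conditions, the unimpacted price is the $\RR^K$-valued process
\[
\diff z_t=\alpha_t\dt+\sigma_t\,\diff W_t,\qquad z_0\in L^2(\F_0),\quad t\in[0,T].
\]
Here $W$ is an $\FF$-Brownian motion, $\sigma$ is bounded and progressive, and $\alpha\in\HH^2_\FF$. The space $\HH^2_\FF$ consists of the $\FF$-progressive processes with $\|\alpha\|^2:=\EE\int_0^T|\alpha_t|^2\dt<\infty$. The broker's filtration $\GG$ is the usual augmentation of the filtration of $z$. For a process $X$ we put $\hat X_t=\EE[X_t|\G_t]$ and $\tilde X=X-\hat X$.

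\medskip\noindent\textbf{Impact and inventories:} The trader chooses a rate $\eta\in\HH^2_\FF$, and the broker chooses a rate $\nu\in\HH^2_\GG$. The inventories and the impact follow
\begin{equation}\label{eq:state}
\dot Q^I=\eta,\qquad \dot Q^B=\nu-\eta,\qquad \dot Y=h\nu-pY,
\end{equation}
with \emph{initial data} $Q^I_0,Q^B_0\in L^2(\F_0)$ and $Y_0\in L^2(\G_0)$.

\medskip\noindent\textbf{Performance criteria:} With $S=z+Y$, the two agents maximize
\begin{align*}
J^I&=\EE\Big[(S_T-\psi Q^I_T)^\top Q^I_T-\int_0^T\big((S_t+b\eta_t)^\top\eta_t+|Q^I_t|^2_{r^I}\big)\dt\Big],\\
J^B&=\EE\Big[(S_T-\phi Q^B_T)^\top Q^B_T+\int_0^T\big((S_t+b\eta_t)^\top\eta_t-(S_t+a\nu_t)^\top\nu_t-|Q^B_t|^2_{r^B}\big)\dt\Big].
\end{align*}
Throughout, the \emph{parameters} are fixed matrices in $\Sym^K$ that satisfy the assumptions of \cite{WJ}:
\[
a,b\succ0,\qquad p,h,\psi,r^I,r^B\succeq0,\qquad 2\phi\succeq h,\qquad ph=hp.
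\]
An \emph{equilibrium} is a pair of mutual best responses. Define the marginal gains
\begin{align*}
g^I_t&=-2b\eta_t-2\psi Q^I_T+\int_t^T\big(\alpha_r+h\nu_r-pY_r-2r^IQ^I_r\big)\dr,\\
g^B_t&=-2a\nu_t-(2\phi-h)Q^B_T+\int_t^T\big(\alpha_r+h\eta_r-pY_r-(h\ep^{(t-r)p}p+2r^B)Q^B_r\big)\dr.
\end{align*}

\begin{prp}[{\cite[Propositions 3.8 and 3.9]{WJ}}]\label{prp:foc}
A pair $\Upsilon=(\eta;\nu)\in\HH^2_\FF\times\HH^2_\GG$ is an equilibrium if and only if $\EE[g^I_t|\F_t]=0$ and $\EE[g^B_t|\G_t]=0$ a.s.\ for a.e.\ $t$.
\end{prp}

Multiplying these conditions by $\frac12b^{-1}$ and $\frac12a^{-1}$ puts them in the form
\begin{equation}\label{eq:fixed}
(\Id-\cK)\Upsilon=f,
\end{equation}
where $f\in\HH^2_\FF\times\HH^2_\GG$ collects the terms in $\alpha$ and the initial data. The linear operator $\cK$ integrates in time against a bounded deterministic kernel and then projects the two components onto $\FF$ and $\GG$.

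\medskip\noindent\textbf{Signal-to-noise ratio:} We measure the trader's advantage as follows.

\begin{dfn}\label{dfn:snr}
A price model has \emph{signal-to-noise ratio at most $\Lambda$} if $\GG$ is the usual augmentation of the filtration generated by a process
\[
\xi_t=\xi_0+\int_0^t\vartheta_r\dr+W'_t,
\]
where $W'$ is an $\FF$-Brownian motion of some finite dimension, $\xi_0$ is $\F_0$-measurable, $\vartheta\in\HH^2_\FF$, and
\[
\Cov(\vartheta_t|\G_t)\preceq\Lambda^2\Id\quad\text{a.s.\ for a.e.\ }t.
\]
It is a \emph{Gaussian model of strength at most $\Lambda$} if $z_0=0$, $\sigma=\Id$, the pair $(\alpha,W)$ is a centered Gaussian process, and $\EE[\alpha_t\alpha_t^\top]\preceq\Lambda^2\Id$ for a.e.\ $t$.
\end{dfn}

If $\sigma$ is deterministic with bounded inverse, take $\xi=z_0+\int\sigma^{-1}\diff z$. The condition then reads $\Cov(\alpha_t|\G_t)\preceq\Lambda^2\sigma_t\sigma_t^\top$, and $\alpha$ need not be Gaussian or Markov. Conditioning does not increase a Gaussian covariance, so a Gaussian model of strength at most $\Lambda$ has signal-to-noise ratio at most $\Lambda$.

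\section{Filtering analysis of the best responses}\label{sec:filter}

In this section the price model has signal-to-noise ratio at most $\Lambda$. Let $\bar W=W'+\int_0^\cdot\tilde\vartheta_r\dr$ be the innovation process. We rely on the following classical theorem; see \cite{FKK} and \cite[Chapters 5 and 8]{LS}.

\begin{thm}\label{thm:fkk}
$\bar W$ is a $\GG$-Brownian motion. Every square-integrable $\GG$-martingale equals its initial value plus $\int k\,\diff\bar W$ for some $k\in\HH^2_\GG$.
\end{thm}

The next lemma is the usual filtering equation, together with the bound that Definition \ref{dfn:snr} places on its gain.

\begin{lem}\label{lem:filter}
On $[s,T]$, let $\diff X=\mu\dt+\beta\,\diff W'+\diff M^\perp$, where $X_s\in L^2(\F_s)$, $\mu,\beta\in\HH^2_\FF$, and $M^\perp$ is a square-integrable $\FF$-martingale strongly orthogonal to $W'$. Put $c_t=\EE[\tilde X_t\tilde\vartheta_t^\top|\G_t]$. Then
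\[
\diff\hat X=\hat\mu\dt+(c+\hat\beta)\,\diff\bar W,\qquad c_tc_t^\top\preceq\Lambda^2\,\EE[\tilde X_t\tilde X_t^\top|\G_t].
\]
\end{lem}
\begin{proof}
The process $\hat X-\int\hat\mu\dt$ is a square-integrable $\GG$-martingale, so $\diff\hat X=\hat\mu\dt+k\,\diff\bar W$. Let $\chi=\int_s^\cdot w^\top\diff\bar W$, where $w$ is bounded, $\GG$-predictable, and stopped so that $\chi$ is bounded. The product rules in $\FF$ and $\GG$ give
\[
\EE[X_T\chi_T]=\EE\int_s^T\big(\mu\chi+(X\tilde\vartheta^\top+\beta)w\big)\dt,\qquad
\EE[\hat X_T\chi_T]=\EE\int_s^T(\hat\mu\chi+kw)\dt.
\]
The left sides agree for all such $w$, so $k=c+\hat\beta$. For fixed vectors $v,w$, the Cauchy--Schwarz inequality gives $(v^\top c_tw)^2\le\Lambda^2|w|^2\,\EE[(v^\top\tilde X_t)^2|\G_t]$. This is the stated bound.
\end{proof}

Next we consider the deterministic game without a signal on $[0,\tau]$. Put $Z_t=\int_t^\tau\ep^{(t-r)p}pQ^B_r\dr$. The conditions $g^I=g^B=0$ are equivalent to
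\begin{equation}\label{eq:det}
\begin{aligned}
2b\dot\eta&=2r^IQ^I-h\nu+pY,&\qquad \eta_\tau&=-b^{-1}\psi Q^I_\tau,\\
2a\dot\nu&=2r^BQ^B-h\eta+pY-hp(Z-Q^B),& \nu_\tau&=-\tfrac12a^{-1}(2\phi-h)Q^B_\tau,\\
\dot Z&=p(Z-Q^B),& Z_\tau&=0.
\end{aligned}
\end{equation}
With $x=(Q^I;Q^B;Y)$ and $v=(\eta;\nu;Z)$, we write \eqref{eq:state} and \eqref{eq:det} as
\[
\dot x=A_{11}x+A_{12}v,\qquad \dot v=A_{21}x+A_{22}v,\qquad v_\tau=Lx_\tau.
\]
Let $A=(A_{ij})$ and $(\mathcal X(\tau);\mathcal V(\tau))=\ep^{-\tau A}(\Id;L)$. Define
\[
T_0=\inf\{\tau>0:\det\mathcal X(\tau)=0\}\in(0,\infty],\qquad \Pi(\tau)=\mathcal V(\tau)\mathcal X(\tau)^{-1}\quad(\tau<T_0).
\]
Thus $T_0$ is the first horizon on which the system has a nonzero solution with $x_0=0$. For $\tau<T_0$ there is one solution for each $x_0$, and it has $v_0=\Pi(\tau)x_0$. We define the $K\times K$ matrix $\Gamma(\tau)$ by
\begin{equation}\label{eq:Gamma}
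\Gamma(\tau)q=\text{the value of $\eta_0$ when }x_0=(q;-q;0).
\end{equation}
It is the trader's equilibrium response to a transfer of inventory from the broker to the trader.

For $T<T_0$ we write $\Pi_t=\Pi(T-t)$ and $\Gamma_t=\Gamma(T-t)$. Differentiation gives the common-information Riccati equation
\begin{equation}\label{eq:riccati}
\dot\Pi_t=A_{21}+A_{22}\Pi_t-\Pi_t(A_{11}+A_{12}\Pi_t),\qquad\Pi_T=L.
\end{equation}
Conversely, if \eqref{eq:riccati} has a solution on $[0,T]$, then $\mathcal X(T-\cdot)$ is a fundamental matrix of $A_{11}+A_{12}\Pi$, and so $T<T_0$.

\begin{lem}\label{lem:decouple}
Let $0\le s<T<T_0$. Suppose that $x,v,e^1,e^2,k^1,k^2\in\HH^2_\GG$ satisfy, on $[s,T]$,
\begin{align*}
\diff x&=(A_{11}x+A_{12}v+e^1)\dt+k^1\diff\bar W,\\
\diff v&=(A_{21}x+A_{22}v+e^2)\dt+k^2\diff\bar W,\qquad v_T=Lx_T.
\end{align*}
Then $\|v-\Pi x\|+\|k^2-\Pi k^1\|\le C(\|e^1\|+\|e^2\|)$, where the norms are taken over $[s,T]$ and $C$ does not depend on $s$.
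\end{lem}
\begin{proof}
By \eqref{eq:riccati}, the process $w=v-\Pi x$ satisfies $w_T=0$ and
\[
\diff w=\big((A_{22}-\Pi A_{12})w+e^2-\Pi e^1\big)\dt+(k^2-\Pi k^1)\,\diff\bar W.
\]
Apply It\^o's formula to $|w|^2$, and then Gronwall's inequality backward from $T$.
\end{proof}

The broker's error in estimating $(Q^I;\eta)$ will be governed by the matrices
\begin{gather*}
F=\begin{pmatrix}0&\Id\\ b^{-1}r^I&0\end{pmatrix},\qquad
G_t=\begin{pmatrix}-\frac12\Id&0\\-\Gamma_t&\frac12\Id\end{pmatrix},\\
H_0=\begin{pmatrix}0\\\Id\end{pmatrix},\qquad
H_1=\begin{pmatrix}\Id\\-b^{-1}\psi\end{pmatrix},\qquad
D_t=\begin{pmatrix}\Gamma_t&-\Id\end{pmatrix}.
\end{gather*}
Note that $G=-\frac12\Id-H_0D$. Hence, for every matrix $c$ with $2K$ rows,
\begin{equation}\label{eq:algebra}
-cc^\top-H_0(Dc)c^\top-c(Dc)^\top H_0^\top=Gcc^\top+cc^\top G^\top.
\end{equation}

\section{Nash Equilibria}\label{sec:nash}

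In this section we find the exact condition on $(T,\Lambda)$ for existence and uniqueness. For $T<T_0$ and $P\in C^1([0,T];\Sym^{2K})$, put
\[
\cL_\lambda P=\dot P+(F+\lambda G)^\top P+P(F+\lambda G).
\]
This is the derivative of the quadratic form $P$ along the ODE $\dot X=(F+\lambda G_t)X$.

\begin{dfn}
A \emph{$\Lambda$-certificate} on $[0,T]$ is a function $P\in C^1([0,T];\Sym^{2K})$ such that
\[
\cL_0P\succ0,\quad\cL_{\Lambda^2}P\succ0,\quad H_0^\top PH_0\succeq0\quad\text{on }[0,T],\qquad H_1^\top P_TH_1\preceq0.
\]
\end{dfn}

First, we show that a certificate is sufficient.

\begin{prp}\label{prp:exist}
Let $\Lambda>0$ and $T<T_0$, and suppose that a $\Lambda$-certificate exists on $[0,T]$. Then $\Id-\cK$ is invertible in every price model with signal-to-noise ratio at most $\Lambda$.
\end{prp}
\begin{proof}
Let $\cK_s=\mathbf 1_{[s,T]}\cK\mathbf 1_{[s,T]}$. The kernel of $\cK$ is bounded, so $s\mapsto\cK_s$ is continuous in operator norm. Moreover $\cK_T=0$ and $\cK_0=\cK$. By the method of continuity, it suffices to prove
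\begin{equation}\label{eq:apriori}
\|\Upsilon\|\le C\|(\Id-\cK_s)\Upsilon\|
\end{equation}
with $C$ independent of $s$ and $\Upsilon$. Write $f=(f^I;f^B)=(\Id-\cK_s)\Upsilon$ and, in this proof, $(\eta;\nu)=\cK_s\Upsilon$. Since $\Upsilon=f$ before time $s$, we work on $[s,T]$.

\emph{Step 1: the filter gain.} Let $x=(Q^I;Q^B;Y)$ be the state driven by $\Upsilon=(\eta+f^I;\nu+f^B)$ from $x_s=0$. Put $Z_t=\EE[\int_t^T\ep^{(t-r)p}pQ^B_r\dr|\G_t]$ and $v=(\eta;\nu;Z)$. By the definition of $\cK$, the process $X=(Q^I;\eta)$ satisfies
\begin{equation}\label{eq:X}
\diff X=\big(FX+(f^I;-\tfrac12b^{-1}\dot Y)\big)\dt+H_0\,\diff M,\qquad X_s=H_0\eta_s,\qquad X_T=H_1Q^I_T,
\end{equation}
for a square-integrable $\FF$-martingale $M$ with $M_s=0$. Let $\diff M=\beta\,\diff W'+\diff M^\perp$ be its Kunita--Watanabe decomposition. By Lemma \ref{lem:filter}, the martingale integrand of $\hat X$ is $k=c+H_0\hat\beta$. Denote the common upper block of $k$ and $c$ by $\theta$.

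By the tower property and Theorem \ref{thm:fkk}, $(\hat x,\hat v)$ satisfies the system in Lemma \ref{lem:decouple} with
\[
e^1=(\hat f^I;\,f^B-\hat f^I;\,hf^B),\qquad e^2=(-\tfrac12b^{-1}hf^B;\,-\tfrac12a^{-1}h\hat f^I;\,0).
\]
The processes $Q^I+Q^B$ and $Y$ are $\GG$-adapted and absolutely continuous, so $k^1=(\theta;-\theta;0)$. By that lemma and \eqref{eq:Gamma}, the lower block of $k$ is $\Gamma\theta+\rho$ with $\|\rho\|\le C\|f\|$. Equivalently,
\begin{equation}\label{eq:beta}
\hat\beta=Dc+\rho.
\end{equation}

\emph{Step 2: the error covariance.} Put
\[
\Sigma_t=\EE[\tilde X_t\tilde X_t^\top]=\EE[X_tX_t^\top]-\EE[\hat X_t\hat X_t^\top],\qquad U_t=\EE[c_tc_t^\top].
\]
Lemma \ref{lem:filter} gives $0\preceq U\preceq\Lambda^2\Sigma$, and in particular $\|c\|\le\Lambda\|\tilde X\|$. By Jensen's inequality,
\[
N_t=\EE[M_tM_t^\top]-\int_s^t\EE[\hat\beta_r\hat\beta_r^\top]\dr
\]
is nondecreasing for $\preceq$. Apply It\^o's formula to $XX^\top$ and to $\hat X\hat X^\top$ and subtract the expectations. The terms in $\dot Y$ cancel because $\dot Y$ is $\GG$-adapted. The quadratic variations contribute
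\[
H_0\,\diff N\,H_0^\top-\EE\big[cc^\top+H_0\hat\beta c^\top+c\hat\beta^\top H_0^\top\big]\dt.
\]
Using \eqref{eq:beta} and \eqref{eq:algebra}, we obtain
\begin{equation}\label{eq:Sigma}
\diff\Sigma=\big(F\Sigma+\Sigma F^\top+GU+UG^\top+R+R^\top\big)\dt+H_0\,\diff N\,H_0^\top,
\end{equation}
where $R=\EE[(\tilde f^I;0)\tilde X^\top-H_0\rho c^\top]$ satisfies $\int_s^T|R|\dt\le C\|f\|\|\tilde X\|$.

\emph{Step 3: the estimate.} Choose $\varepsilon>0$ such that $\cL_0P\succeq\varepsilon\Id$ and $\cL_{\Lambda^2}P\succeq\varepsilon\Id$ on $[0,T]$. The boundary values in \eqref{eq:X} give $\tr(P_s\Sigma_s)\ge0\ge\tr(P_T\Sigma_T)$. Since $\tr(H_0^\top PH_0\,\diff N)\ge0$, equation \eqref{eq:Sigma} yields
\begin{align*}
0&\ge\int_s^T\Big(\tr\big((\cL_0P)(\Sigma-\Lambda^{-2}U)\big)+\tr\big((\cL_{\Lambda^2}P)\Lambda^{-2}U\big)+2\tr(PR)\Big)\dt\\
&\ge\varepsilon\|\tilde X\|^2-C\|f\|\|\tilde X\|.
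\end{align*}
Thus $\|\tilde X\|+\|\theta\|\le C\|f\|$. Lemma \ref{lem:decouple} also gives $\|\hat v-\Pi\hat x\|\le C\|f\|$. Gronwall's inequality for the forward equation, started at $\hat x_s=0$, now gives $\|\hat x\|+\|\hat v\|\le C\|f\|$. As $\Upsilon=f+(\hat\eta+\tilde\eta;\nu)$, this proves \eqref{eq:apriori}.
\end{proof}

Second, we show that $T<T_0$ is necessary, however weak the signal.

\begin{prp}\label{prp:T0}
Let $T\ge T_0$ and $\Lambda>0$. There is a Gaussian model of strength at most $\Lambda$ that has no equilibrium for any deterministic initial data.
\end{prp}
\begin{proof}
Put $s=T-T_0$. For deterministic $\Upsilon\in L^2([s,T];\RR^{2K})$, let $\mathcal A\Upsilon=(g^I;g^B)$ on $[s,T]$, computed with $\alpha=0$ and zero state at time $s$. The operator $\mathcal A$ is an invertible constant matrix plus an integral operator with bounded kernel. By the definition of $T_0$, it is not injective. The Fredholm alternative gives $\varphi=(\varphi^I;\varphi^B)\ne0$ with $\mathcal A^*\varphi=0$, and this equation shows that $\varphi$ is bounded.

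We claim that $\varphi^I+\varphi^B\neq0$. Otherwise $\varphi=(-\zeta;\zeta)$ with $\zeta\ne0$. Take $\Upsilon=(0;\zeta)$, so that $Q^I=0$ and $Q^B=\int_s^\cdot\zeta\dr$. Fubini's theorem gives
\[
0=-\langle\varphi,\mathcal A\Upsilon\rangle=|Q^B_T|^2_{2\phi-h/2}+\int_s^T\big(2|\zeta|_a^2+2|Q^B|^2_{r^B}+Y^\top pQ^B\big)\dt.
\]
Write $Y=h\upsilon$, where $\dot\upsilon=\zeta-p\upsilon$ and $\upsilon_s=0$. Then $Y^\top pQ^B=|\upsilon|^2_{hp}+\frac12\frac{\diff}{\diff t}|Q^B-\upsilon|_h^2$. The right side of the display is therefore positive, which proves the claim.

Let $m_t=\int_s^t(\varphi^I_r+\varphi^B_r)\dr$, and choose $s_1\in(s,T)$ with $\int_{s_1}^T|m|^2\dt>0$. Let $\FF$ be the augmented filtration of a $K$-dimensional Brownian motion $W$, and set
\[
\alpha_t=\varepsilon\,\mathbf 1_{\{t>s_1\}}\,m_t\,(W^{(1)}_{s_1}-W^{(1)}_s),\qquad z=W+\int_0^\cdot\alpha_r\dr.
\]
For small $\varepsilon>0$ this is a Gaussian model of strength at most $\Lambda$. Since $z=W$ on $[0,s_1]$, we have $\GG=\FF$.

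Suppose that an equilibrium exists, with marginal gains $g=(g^I;g^B)$. Because $\mathcal A^*\varphi=0$, trades after time $s$ do not contribute to $\int_s^T\varphi^\top g\dt$. Hence
\[
\int_s^T\varphi_t^\top g_t\dt=c_0\,(W^{(1)}_{s_1}-W^{(1)}_s)+\Xi,\qquad c_0=\varepsilon\int_{s_1}^T|m|^2\dt>0,\qquad\Xi\in L^2(\F_s).
\]
Multiply by $\chi=W^{(1)}_{s+\delta}-W^{(1)}_s$, where $0<\delta<s_1-s$, and take expectations. By Proposition \ref{prp:foc}, $\EE[\chi g_t]=0$ for a.e.\ $t>s+\delta$. Therefore
\[
c_0\delta=\EE\Big[\chi\int_s^{s+\delta}\varphi_t^\top g_t\dt\Big]\le\delta\,\|\varphi\|_\infty\Big(\EE\int_s^{s+\delta}|g_t|^2\dt\Big)^{1/2}.
\]
The right side is $o(\delta)$ as $\delta\downarrow0$, a contradiction.
\end{proof}

Third, we show that the certificate is necessary. Its absence produces a nonzero solution of \eqref{eq:Sigma} with $R=0$. We then realize that solution by a Gaussian signal.

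\begin{lem}\label{lem:dual}
Let $\Lambda>0$ and $T<T_0$, and suppose that no $\Lambda$-certificate exists on $[0,T]$. Then there are a bounded Borel function $c:[0,T]\to\RR^{2K\times K}$, a right-continuous nondecreasing $\Sym^K$-valued function $N\succeq0$, and a bounded $\Sym^{2K}$-valued function $\Sigma\succeq0$, not a.e.\ zero, such that
\begin{equation}\label{eq:moment}
\Sigma_t=\int_0^t\big(F\Sigma+\Sigma F^\top+Gcc^\top+cc^\top G^\top\big)\dr+H_0N_tH_0^\top,\qquad c_tc_t^\top\preceq\Lambda^2\Sigma_t,
\end{equation}
and $\Sigma_T=H_1\Theta H_1^\top$ for some $\Theta\succeq0$.
\end{lem}
\begin{proof}
The tuples $(\cL_0P,\ \cL_{\Lambda^2}P,\ H_0^\top PH_0,\ -H_1^\top P_TH_1)$, with $P\in C^1$, form a subspace of
\[
C([0,T];\Sym^{2K})^2\times C([0,T];\Sym^K)\times\Sym^K.
\]
By assumption this subspace misses the open convex cone of pointwise positive definite tuples. The Hahn--Banach and Riesz theorems give finite measures $\mu_0,\mu_1,\diff N$ with positive semi-definite values and a matrix $\Theta\succeq0$, not all zero, such that for every $P$
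\[
\int_{[0,T]}\tr\big(\cL_0P\,\diff\mu_0+\cL_{\Lambda^2}P\,\diff\mu_1+H_0^\top PH_0\,\diff N\big)=\tr(P_TH_1\Theta H_1^\top).
\]
Put $\mu=\mu_0+\mu_1$, let $N_t$ be the mass of $[0,t]$ under $\diff N$, and define
\[
\Sigma_t=\int_{[0,t]}\big(F\,\diff\mu+\diff\mu\,F^\top+\Lambda^2G\,\diff\mu_1+\Lambda^2\diff\mu_1\,G^\top\big)+H_0N_tH_0^\top.
\]
After an integration by parts, the identity becomes
\[
\int_{[0,T]}\tr\big(\dot P\,(\diff\mu-\Sigma\dt)\big)+\tr\big(P_T(\Sigma_T-H_1\Theta H_1^\top)\big)=0.
\]
As $\dot P$ and $P_T$ are arbitrary, $\diff\mu=\Sigma\dt$ and $\Sigma_T=H_1\Theta H_1^\top$. It follows that $\Sigma\succeq0$, and that $\Lambda^2\diff\mu_1=U\dt$ with $0\preceq U\preceq\Lambda^2\Sigma$. If $\Sigma=0$ a.e., then $\mu_0=\mu_1=0$ and $H_1\Theta H_1^\top=H_0N_TH_0^\top$. The upper left block would give $\Theta=0$, and then $N=0$, which is excluded.

It remains to reduce the rank of $U$. Write $U=(U_{ij})$ in $K\times K$ blocks and put $c=(U_{11};U_{21})(U_{11}^\dagger)^{1/2}$, where $\dagger$ is the pseudoinverse. Then $U=cc^\top+H_0\Delta H_0^\top$, where $\Delta=U_{22}-U_{21}U_{11}^\dagger U_{12}\succeq0$. Since $GH_0=\frac12H_0$,
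\[
GU+UG^\top=Gcc^\top+cc^\top G^\top+H_0\Delta H_0^\top.
\]
Replacing $N$ by $N+\int_0^\cdot\Delta\dr$ gives \eqref{eq:moment}.
\end{proof}

\begin{prp}\label{prp:realize}
Under the assumptions of Lemma \ref{lem:dual}, there is a Gaussian model of strength at most $\Lambda$ in which $\Id-\cK$ is not injective.
\end{prp}
\begin{proof}
Take $c,N,\Sigma$ from Lemma \ref{lem:dual}. Let $\theta$ be the upper block of $c$, and put $\beta=Dc$ and $k=c+H_0\beta=(\theta;\Gamma\theta)$. Let $W$ be a $K$-dimensional Brownian motion. Let $M^\perp$ be an independent centered c\`adl\`ag Gaussian process with independent increments and $\Cov(M_t^\perp)=N_t$. Put $M=M^\perp+\int\beta\,\diff W$. The matrix $\Sigma_t$ may be singular, so we first regularize it.

\emph{Step 1: regularized models.} The function $\Sigma^n_t=\Sigma_t+n^{-1}\ep^{tF}\ep^{tF^\top}$ has a bounded inverse. With an independent standard normal vector $\chi\in\RR^{2K}$, solve the linear system
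\begin{gather*}
V^n_t=n^{-1/2}\chi+\int_0^tFV^n_r\dr+H_0M_t-\int_0^tk_r\,\diff z^n_r,\\
z^n=W+\int_0^\cdot\alpha^n_r\dr,\qquad\alpha^n=c^\top(\Sigma^n)^{-1}V^n.
\end{gather*}
With $F^n=F-kc^\top(\Sigma^n)^{-1}$, this reads $\diff V^n=F^nV^n\dt-c\,\diff W+H_0\,\diff M^\perp$. The covariance of $V^n$ is thus the unique solution $\mathsf S$ of
\[
\mathsf S_t=n^{-1}\Id+\int_0^t\big(F^n\mathsf S+\mathsf S(F^n)^\top+cc^\top\big)\dr+H_0N_tH_0^\top.
\]
By \eqref{eq:algebra}, $cc^\top-kc^\top-ck^\top=Gcc^\top+cc^\top G^\top$. So \eqref{eq:moment} shows that $\mathsf S=\Sigma^n$. Consequently
\[
\EE[V^n_t(\alpha^n_t)^\top]=c_t,\qquad\EE[\alpha^n_t(\alpha^n_t)^\top]=c_t^\top(\Sigma^n_t)^{-1}c_t\preceq\Lambda^2\Id.
\]
For fixed $r$, the function $\Xi_t=\EE[V^n_t(z^n_{t\wedge r})^\top]$ satisfies $\Xi_0=0$ and
\[
\dot\Xi_t=F^n_t\Xi_t+\mathbf 1_{\{t<r\}}\big(\EE[V^n_t(\alpha^n_t)^\top]-c_t\big)=F^n_t\Xi_t.
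\]
Hence $\Xi=0$, and both $V^n_t$ and $\alpha_t^n$ are independent of $(z^n_r)_{r\le t}$. By L\'evy's characterization, $z^n$ is a Brownian motion in its own filtration.

\emph{Step 2: passage to the limit.} Put $\mathsf W=(W,M^\perp)$. On path space, the laws of $(\mathsf W,z^n)$ have fixed marginals. They are therefore tight, and a subsequence converges to the law of a pair $(\mathsf W,z)$. If $\Phi$ and $\Psi$ are square-integrable Borel functionals, then $(\Phi(\mathsf W),\Psi(z^n))$ converges to $(\Phi(\mathsf W),\Psi(z))$ in law and in second moments. To see this, approximate $\Phi$ and $\Psi$ by bounded continuous functionals in $L^2$ of the fixed marginals.

By variation of constants, $V^n_t-n^{-1/2}\ep^{tF}\chi$ is a functional of $\mathsf W$ plus a Wiener integral of $z^n$, and neither functional depends on $n$. On the limit space, define $M$ as before and $V$ by
\begin{equation}\label{eq:V}
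V_t=\int_0^tFV_r\dr+H_0M_t-\int_0^tk_r\,\diff z_r.
\end{equation}
Then $(\mathsf W,z,V)$ is a centered Gaussian process, $z$ has the law of a Brownian motion, and the following properties pass to the limit:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Cov(V_t)=\Sigma_t$, and $V_t$ is independent of $(z_r)_{r\le t}$;
\item the increments of $\mathsf W$ after $t$ are independent of $(\mathsf W_r,z_r)_{r\le t}$;
\item the process $\mathsf A=z-W$ satisfies $\Cov(\mathsf A_t-\mathsf A_r)\preceq\Lambda^2(t-r)^2\Id$.
\end{enumerate}
Let $\FF$ be the usual augmentation of the filtration of $(\mathsf W,z)$. By (b) and right-continuity, $W$ is an $\FF$-Brownian motion and $M$ is an $\FF$-martingale.

Along the dyadic partitions of $[0,T]$, the sums $\sum_i|\mathsf A_{t_{i+1}}-\mathsf A_{t_i}|^2/(t_{i+1}-t_i)$ increase. By (c) their expectations are at most $K\Lambda^2T$. Hence $\mathsf A$ is a.s.\ absolutely continuous. Put $\alpha_t=\lim_{j\to\infty}j(\mathsf A_t-\mathsf A_{t-1/j})$ where the limit exists, and $\alpha_t=0$ otherwise. This process is progressive. Outside a null set of times, on which we set it to zero, it is an a.s.\ limit of Gaussian variables. So $(\alpha,W)$ is Gaussian, and $\Cov(\alpha_t)\preceq\Lambda^2\Id$ by (c). We have obtained a Gaussian model of strength at most $\Lambda$. By (a), $\hat V=0$, and $V_T$ lies in the range of $H_1$.

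\emph{Step 3: a nonzero element of the kernel.} Solve
\[
\diff\bar x=(A_{11}+A_{12}\Pi)\bar x\dt+(\theta;-\theta;0)\,\diff z,\qquad\bar x_0=0.
\]
Write $\bar x=(\bar Q^I;\bar Q^B;Y)$ and $\bar v=\Pi\bar x=(\bar\eta;\nu;Z)$. By \eqref{eq:riccati}, $(\bar x,\bar v)$ satisfies \eqref{eq:det} on $[0,T]$ up to $\GG$-martingale terms. The martingale term of $\bar\eta$ is $\Gamma\theta\,\diff z$. Write $V=(V^{(1)};V^{(2)})$ and set
\[
\eta=\bar\eta+V^{(2)},\qquad Q^I=\bar Q^I+V^{(1)},\qquad Q^B=\bar Q^B-V^{(1)}.
\]
By \eqref{eq:V}, the integrals against $z$ cancel in all three expressions. Thus $(Q^I;Q^B;Y)$ solves \eqref{eq:state} with zero initial data, and
\[
2b\,\diff\eta=(2r^IQ^I-h\nu+pY)\dt+2b\,\diff M,\qquad\eta_T=-b^{-1}\psi Q^I_T.
\]
Since $M$ is an $\FF$-martingale, this is the trader's component of $\Upsilon=\cK\Upsilon$ for $\Upsilon=(\eta;\nu)$. Next, $\hat\eta=\bar\eta$ and $\hat Q^B=\bar Q^B$. Integrating the equations for $Z$ and $\nu$ over $[t,T]$ and conditioning on $\G_t$ gives the broker's component. Finally $(\tilde Q^I;\tilde\eta)=V$ has covariance $\Sigma$, so $\Upsilon\ne0$.
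\end{proof}

\begin{thm}\label{thm:main}
For any $K$, any parameters as in Section \ref{sec:setup}, and any $T,\Lambda>0$, the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every price model with signal-to-noise ratio at most $\Lambda$ has exactly one equilibrium for all initial data.
\item Every Gaussian model of strength at most $\Lambda$ has exactly one equilibrium for zero initial data.
\item $T<T_0$, and a $\Lambda$-certificate exists on $[0,T]$.
\end{enumerate}
\end{thm}
\begin{proof}
Statement (ii) is a special case of (i). Proposition \ref{prp:exist} and \eqref{eq:fixed} show that (iii) implies (i). Suppose that (iii) fails. If $T\ge T_0$, then (ii) fails by Proposition \ref{prp:T0}. If $T<T_0$, then in the model of Proposition \ref{prp:realize} the solution set of \eqref{eq:fixed} is empty or contains a line. So (ii) fails again.
\end{proof}

\section{The Critical Horizon}\label{sec:scalar}

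We now reduce the criterion to a scalar equation. The reduction gives a sufficient condition for every $K$ and is exact for $K=1$. Put
\[
\gamma(\tau)=\max_{|q|_b=1}q^\top b\,\Gamma(\tau)q,\qquad\varrho=\min_{|q|_b=1}|q|^2_{r^I},\qquad\psi_0=\min_{|q|_b=1}|q|_\psi^2.
\]
For one asset these are $\Gamma(\tau)$, $r^I/b$ and $\psi/b$. Let $[0,T^*(\Lambda))\subseteq[0,T_0)$ be the maximal interval of existence of
\begin{equation}\label{eq:u}
u'(\tau)=u(\tau)^2-\varrho+\Lambda^2\big(\gamma(\tau)-u(\tau)\big)^+,\qquad u(0)=-\psi_0.
\end{equation}
By comparison, $T^*$ is nonincreasing in $\Lambda$. As $u'\ge-\varrho$, the solution tends to $+\infty$ at $T^*(\Lambda)$ whenever $T^*(\Lambda)<T_0$.

The worst signals are Ornstein--Uhlenbeck processes driven by the price noise, and they may be switched on and off.

\begin{prp}\label{prp:ou}
Let $K=1$ and $0\le s<T<T_0$, and let $\ell:[s,T]\to[0,\Lambda]$ be Borel. Suppose that the solution of
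\begin{equation}\label{eq:uell}
u'(\tau)=u(\tau)^2-\varrho+\ell_{T-\tau}^2\big(\gamma(\tau)-u(\tau)\big),\qquad u(0)=-\psi_0,
\end{equation}
exists on $[0,T-s)$ and tends to $+\infty$ at $T-s$. Let $W$ be a Brownian motion, let $O_s$ be an independent standard normal variable, and put
\[
\diff O_t=-\tfrac12\ell_t^2O_t\dt-\ell_t\,\diff W_t\quad(t\ge s),\qquad\alpha_t=\mathbf 1_{\{t\ge s\}}\ell_tO_t,\qquad z=W+\int_0^\cdot\alpha_r\dr.
\]
Let $\FF$ be the augmented filtration of $W$ and $\mathbf 1_{[s,T]}O$. This is a Gaussian model of strength at most $\Lambda$, and it has no equilibrium for any deterministic initial data.
\end{prp}
\begin{proof}
We have $\EE[O_t^2]=1$, which gives the bound on the strength. For fixed $r$, the function $\Xi_t=\EE[O_tz_{t\wedge r}]$ satisfies $\Xi_s=0$ and $\dot\Xi=-\frac12\ell^2\Xi+\mathbf 1_{\{t<r\}}(\ell-\ell)$. So $\Xi=0$. Thus $z$ is a Brownian motion in its own filtration, $O_t$ is independent of $\G_t$, and $\hat\alpha=0$.

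Suppose that $(\eta;\nu)$ is an equilibrium. By Proposition \ref{prp:foc}, $X=(Q^I;\eta)$ satisfies
\[
\diff X=\big(FX-\tfrac1{2b}H_0(\alpha+\dot Y)\big)\dt+H_0(\beta\,\diff W+\diff M^\perp),\qquad X_T=H_1Q^I_T,
\]
with $M^\perp$ strongly orthogonal to $W$. Since $\hat\alpha=0$ and the initial data are deterministic, Step 1 in the proof of Proposition \ref{prp:exist} applies with $e^1=e^2=0$. It gives $\hat\beta=Dc$, where $c_t=\ell_t\EE[X_tO_t|\G_t]$ for $t\ge s$.

Put $w_t=\EE[X_tO_t]\in\RR^2$, so that $\EE[\beta_t]=\ell_tD_tw_t$. We have $\EE[\dot Y_tO_t]=0$ and $\EE[\alpha_tO_t]=\ell_t$. The product rule therefore gives
\begin{equation}\label{eq:w}
\dot w=Fw-\frac{\ell}{2b}H_0-\frac{\ell^2}2w-\ell^2H_0Dw=(F+\ell^2G)w-\frac{\ell}{2b}H_0.
\end{equation}
The vector $w_T$ is a multiple of $H_1$. The variable $Q^I_s=\lim_{r\uparrow s}Q^I_r$ is a functional of $W$, so it is independent of $O_s$. Hence $w_s$ is a multiple of $H_0$.

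Let $w^*=(q^*;\eta^*)$ solve $\dot w^*=(F+\ell^2G)w^*$ on $[s,T]$ with $w^*_T=H_1$. Using \eqref{eq:uell}, one checks by differentiation that on $(s,T]$
\[
q^*_t=\exp\Big(-\int_t^T\big(u(T-r)-\tfrac12\ell_r^2\big)\dr\Big)>0,\qquad\eta^*_t=u(T-t)\,q^*_t.
\]
Since $\eta^*$ is bounded and $u$ explodes, $q^*_s=0$. So $\det(w^*,w)$ vanishes at both $s$ and $T$. The matrix $F+\ell^2G$ has trace zero, and \eqref{eq:w} gives
\[
\frac{\diff}{\diff t}\det(w^*,w)=-\frac{\ell q^*}{2b}.
\]
Therefore $\int_s^T\ell q^*\dt=0$, and $\ell=0$ a.e. But then $u'=u^2-\varrho$ with $u(0)\le0$, so $u\le0$. This contradicts the explosion of $u$.
\end{proof}

\begin{thm}\label{thm:scalar}
Let $\Lambda>0$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For any $K$, if $T<T^*(\Lambda)$, then every price model with signal-to-noise ratio at most $\Lambda$ has exactly one equilibrium for all initial data.
\item If $K=1$ and $T\ge T^*(\Lambda)$, then some Gaussian model of strength at most $\Lambda$ has no equilibrium for any deterministic initial data.
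\end{enumerate}
\end{thm}
\begin{proof}
(i) Add a constant $\varepsilon>0$ to the right side of \eqref{eq:u}. For small $\varepsilon$ the solution, still called $u$, exists on $[0,T]$. Let $P_t$ be the matrix of the quadratic form
\[
(q;\eta)\longmapsto\eta^\top bq-u(T-t)|q|_b^2.
\]
Then $H_0^\top PH_0=0$ and $H_1^\top P_TH_1=\psi_0b-\psi\preceq0$. For $\lambda\in\{0,\Lambda^2\}$, the form of $\cL_\lambda P$ is
\begin{align*}
&|\eta-uq|_b^2+|q|^2_{r^I}-\lambda q^\top b\Gamma q+(u'-u^2+\lambda u)|q|_b^2\\
&\qquad\ge|\eta-uq|_b^2+\big(u'-u^2+\varrho-\lambda(\gamma-u)\big)|q|_b^2\ \ge\ |\eta-uq|_b^2+\varepsilon|q|_b^2.
\end{align*}
So $P$ is a $\Lambda$-certificate, and Theorem \ref{thm:main} applies.

(ii) If $T\ge T_0$, use Proposition \ref{prp:T0}. Otherwise the solution $u$ of \eqref{eq:u} tends to $+\infty$ at $T^*(\Lambda)\le T$. Put $s=T-T^*(\Lambda)$ and $\ell_t=\Lambda\mathbf 1_{\{\gamma(T-t)>u(T-t)\}}$ for $t\in(s,T]$, with $\ell_s=0$. Then $u$ solves \eqref{eq:uell}, and Proposition \ref{prp:ou} applies.
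\end{proof}

\section{Long Horizons}\label{sec:long}

We return to the question of existence and uniqueness on all horizons. Consider the conditions
\begin{equation}\label{eq:mono}
a\prec4b,\qquad\begin{pmatrix}4\psi-h&-h\\-h&4\phi-2h\end{pmatrix}\succeq0.
\end{equation}
The second one holds, for example, if $\psi\succeq\frac12h$ and $\phi\succeq\frac34h$.

\begin{thm}\label{thm:global}
Let $K$ be arbitrary and assume \eqref{eq:mono}. Then $T_0=\infty$ and $\bar\gamma:=\sup_{\tau\ge0}\gamma(\tau)<\infty$. If $\Lambda>0$ satisfies $\Lambda^2\bar\gamma\le\varrho$, then on every horizon every price model with signal-to-noise ratio at most $\Lambda$ has exactly one equilibrium for all initial data. When $r^I\succ0$, this covers all sufficiently small $\Lambda$.
\end{thm}
\begin{proof}
Take a solution of \eqref{eq:state} and \eqref{eq:det} on $[0,\tau]$ with $x_0=(q;-q;0)$. Put $n=Q^I+Q^B$, and write $Y=h\upsilon$ with $\dot\upsilon=\nu-p\upsilon$ and $\upsilon_0=0$. Define
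\[
\mathcal E=2(Q^I)^\top b\eta+2(Q^B)^\top a\nu+\tfrac12\big(|n|_h^2-|n-\upsilon|_h^2-|Q^B|_h^2+|Z|_h^2\big).
\]
The first two equations of \eqref{eq:det} can be written as
\[
2b\dot\eta=2r^IQ^I-h\dot\upsilon,\qquad 2a\dot\nu=2r^BQ^B+h(\dot Q^B-\dot\upsilon-\dot Z).
\]
Since also $\dot n-\dot\upsilon=p\upsilon$, we find
\[
\dot{\mathcal E}=2|\nu-\tfrac12\eta|_a^2+2|\eta|^2_{b-a/4}+2|Q^I|^2_{r^I}+2|Q^B|^2_{r^B}+|\upsilon|^2_{hp}+|Z-Q^B|^2_{hp}.
\]
By the terminal conditions and \eqref{eq:mono},
\[
\mathcal E_\tau\le-\tfrac12\big(|Q^I_\tau|^2_{4\psi-h}-2(Q^I_\tau)^\top hQ^B_\tau+|Q^B_\tau|^2_{4\phi-2h}\big)\le0.
\]
At the other end, $\mathcal E_0=2q^\top(b\eta_0-a\nu_0)-\frac12|q|_h^2+\frac12|Z_0|_h^2$. Hence, with $C$ depending only on the parameters,
\begin{equation}\label{eq:energy}
\int_0^\tau(|\eta|^2+|\nu|^2)\dt+|Z_0|_h^2\le C|q|\big(|q|+|\eta_0|+|\nu_0|\big).
\end{equation}
For $q=0$ this forces $\eta=\nu=0$, and then the whole solution vanishes. Thus $T_0=\infty$.

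Now let $|q|=1$ and $\tau\ge1$, and put $m^2=\int_0^1(|\eta|^2+|\nu|^2)\dt+|Z_0|_h^2$. On $[0,1]$ we have $|x|\le C(1+m)$. Since $h^{1/2}$ commutes with $p$, the equation for $Z$ gives $|h^{1/2}Z|\le C(1+m)$ there too. By \eqref{eq:det}, $\int_0^1(|\dot\eta|+|\dot\nu|)\dt\le C(1+m)$, and so $|\eta_0|+|\nu_0|\le C(1+m)$. Now \eqref{eq:energy} gives $m^2\le C(1+m)$. Thus $m$ and $\Gamma(\tau)q=\eta_0$ are bounded uniformly in $\tau\ge1$. As $\Gamma$ is continuous, $\bar\gamma<\infty$.

Finally, if $\Lambda^2\bar\gamma\le\varrho$, then the right side of \eqref{eq:u} is nonpositive at $u=0$. Hence $u\le0$ for all time and $T^*(\Lambda)=\infty$. Theorem \ref{thm:scalar}(i) completes the proof.
\end{proof}

The next example shows that the bound on $\Lambda$ in Theorem \ref{thm:global} cannot be removed. It also shows that, when $r^I=0$, there may be no positive bound that works.

\begin{thm}\label{thm:example}
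Let $K=1$, $a=b=1$, $h=2$, $\phi=5$, $\psi=\frac23$ and $p=r^B=0$. These parameters satisfy \eqref{eq:mono}.
\begin{enumerate}[label=(\roman*)]
\item If $r^I=0$, then $T^*(\Lambda)<\infty$ for every $\Lambda>0$, and $\Lambda T^*(\Lambda)\to3\pi$ as $\Lambda\downarrow0$.
\item Let $r^I=0$, and consider
\[
\diff z_t=\alpha_t\dt+\diff W_t,\qquad\diff\alpha_t=-\tfrac12\Lambda^2\alpha_t\dt-\Lambda^2\diff W_t,
\]
where $\alpha_0\sim\mathcal N(0,\Lambda^2)$ is independent of $W$, and $\FF$ is generated by $\alpha_0$ and $W$. For every sufficiently small $\Lambda>0$ there is a horizon $T_\Lambda$ on which the game with $z_0=0$ and deterministic initial data has no equilibrium, and $\Lambda T_\Lambda\to3\pi$. If instead $z_0=\alpha_0$, which reveals the signal to the broker, there is exactly one equilibrium on every horizon.
\item For every $\Lambda>0$, we have $T^*(\Lambda)<\infty$ for all sufficiently small $r^I>0$.
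\end{enumerate}
\end{thm}
\begin{proof}
By Theorem \ref{thm:global}, $T_0=\infty$ for every $r^I\ge0$. Let $r^I=0$ and $x_0=(1;-1;0)$. The system \eqref{eq:det} reads $\dot\eta=-\nu$, $\dot\nu=-\eta$, with $\eta_\tau=-\frac23Q^I_\tau$ and $\nu_\tau=-4Q^B_\tau$. Thus $\nu_t-\eta_t=c_1\ep^{t-\tau}$ and $\nu_t+\eta_t=c_2\ep^{\tau-t}$. The terminal conditions become
\[
(9-8\ep^{-\tau})c_1+c_2=8,\qquad(5-2\ep^{-\tau})c_1-(1+2\ep^\tau)c_2=4.
\]
Solving them gives
\[
\gamma(\tau)=\frac{c_2\ep^\tau-c_1\ep^{-\tau}}2=\frac{\ep^\tau-3\ep^{-\tau}}{9\ep^\tau-1-5\ep^{-\tau}}\ \longrightarrow\ \frac19\qquad(\tau\to\infty).
\]

Let $u$ solve either \eqref{eq:u}, or \eqref{eq:uell} with $\ell\equiv\Lambda$, and put $\omega=\Lambda/3$. Fix a small $\varepsilon>0$, and choose $\tau_1$ with $|\gamma-\frac19|\le\varepsilon$ on $[\tau_1,\infty)$. By continuous dependence, $u$ exists on $[0,\tau_1]$ for small $\Lambda$, and $u(\tau_1)\to-(\tau_1+\frac32)^{-1}$ as $\Lambda\downarrow0$. Hence $\arctan(u(\tau_1)/\omega)\to-\pi/2$. After $\tau_1$, both equations give
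\[
|u'-(u^2+\omega^2)|\le9\omega^2(\varepsilon+|u|)\le\big(9\varepsilon+\tfrac92\omega\big)(u^2+\omega^2).
\]
Equivalently,
\[
\Big|\frac{\diff}{\diff\tau}\arctan\frac u\omega-\omega\Big|\le\big(9\varepsilon+\tfrac92\omega\big)\omega.
\]
For small $\Lambda$ the angle therefore reaches $\pi/2$ at a finite time $\tau_\Lambda$, at which $u$ explodes. Letting $\Lambda\downarrow0$ and then $\varepsilon\downarrow0$ shows that $\omega\tau_\Lambda\to\pi$.

For \eqref{eq:u} this proves (i), because $T^*$ is nonincreasing. For \eqref{eq:uell}, Proposition \ref{prp:ou} with $s=0$, $T=\tau_\Lambda$ and $\alpha=\Lambda O$ proves the first part of (ii). Note that $\diff\alpha=\frac12\Lambda^2\alpha\dt-\Lambda^2\diff z$. So if $z_0=\alpha_0$, then $\alpha$ is $\GG$-adapted, and the model has signal-to-noise ratio at most $\Lambda'$ for every $\Lambda'>0$. Since $T^*(\Lambda')\to\infty$ as $\Lambda'\downarrow0$, Theorem \ref{thm:scalar}(i) gives the second part of (ii).

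For (iii), use (i) to choose $\tau_2$ such that the solution of \eqref{eq:u} with $r^I=0$ has $u(\tau_2)>1$. The function $\gamma$ is jointly continuous in $(\tau,r^I)$, so $u(\tau_2)>1$ also for all small $r^I\in(0,1)$. After $\tau_2$ we have $u'\ge u^2-1$, and $u$ explodes.
\end{proof}

For these parameters, the contraction condition of \cite{WJ} requires $T<1/14$, whatever the signal. The example also limits the expansion in powers of $h$ in \cite[Section 5]{WJ}. The operator $\cK$ is affine in $h$, so the sum of that series, if convergent in $\HH^2$, would solve \eqref{eq:fixed}. In the model of part (ii) with $z_0=0$ and $T=T_\Lambda$, the series therefore cannot converge at $h=2$.

\section{Conclusion}

For any number of assets, we characterized the horizons on which the partial information broker-trader game has a unique equilibrium in all price models with a given bound on the signal-to-noise ratio. Gaussian signals are the worst case. For one asset the critical horizon is the lifetime of \eqref{eq:u}, and from that horizon on some Gaussian signal admits no equilibrium. Partial information alone can destroy the equilibrium, even when the signal is arbitrarily weak. Under \eqref{eq:mono} and a positive definite running penalty for the trader, sufficiently weak signals cannot do so on any horizon.

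Several questions remain. For $K\ge2$ and $T<T_0$, our counterexample has either no equilibrium or infinitely many, and we do not know whether non-existence can always be arranged. Our extremal signals are unbounded, so a pathwise bound on the signal may allow longer horizons. Finally, we have not treated models outside Definition \ref{dfn:snr}, such as those in which jumps of the volatility reveal the trader's private information.

\end{document}
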